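\documentclass[letterpaper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\sB}{\mathcal B}
\newcommand{\sF}{\mathcal F}
\newcommand{\sM}{\mathcal M}
\newcommand{\sQ}{\mathcal Q}
\newcommand{\sX}{\mathcal X}
\newcommand{\sY}{\mathcal Y}
\newcommand{\sZ}{\mathcal Z}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\uV}{\underline V}
\newcommand{\uf}{\underline f}
\newcommand{\one}{\mathbf 1}
\newcommand{\dn}{\downarrow}
\newcommand{\tint}{{\textstyle\int}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

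\title{The general form of the facelift in utility maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the short-horizon behavior of the primal and dual value
functions in utility maximization with a bounded random endowment that is
continuous in probability at time zero. We assume the superhedging theorem
(valid in semimartingale markets under NFLVR), the Inada conditions and
finiteness of the dual value. Larsen, Soner and \v Zitkovi\'c computed the
limit, called the facelift, under reasonable asymptotic elasticity and the
equality of two germ prices. We remove both assumptions. Along
subsequences, the facelift is the value of a static problem whose budget
functional does not depend on the utility. We characterize the functionals
that occur when countably many assets are allowed. We also give a necessary
and sufficient condition for the earlier formula, which can fail in the
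Black--Scholes model with one non-traded factor. For power and logarithmic
utilities we list all facelifts, and each occurs with a single risky asset.
\end{abstract}

\maketitle

\section{Introduction}

An investor who holds an unhedgeable position and must stay solvent has two
concerns. One is the likely value of the position. The other is the capital
needed to survive its unlikely values. As the horizon shrinks, the first
concern disappears, but the second need not. The value function can then
have a discontinuity at maturity, known as a facelift. Such discontinuities
have long been familiar in constrained hedging; see \cite{BCS98}.

\medskip

For utility maximization with a random endowment, whose duality theory is
developed in \cite{CSW01} and \cite{LZ13}, the facelift was discovered by
Larsen, Soner and \v Zitkovi\'c \cite{LSZ16}. Their main theorem describes
it by one number $\Phi$. Above the wealth level $-\Phi$ the primal value
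tends to the utility of the current position, and below it the limit is
$-\infty$. We call a facelift of this shape \emph{classical}. The theorem
requires reasonable asymptotic elasticity. More importantly, it requires the
American and the European lower hedging prices of the endowment to have the
same short-horizon limit. Related effects of unspanned endowments were later
found for perturbed markets \cite{Wes16} and for marginal prices
\cite{LSZ20}. To our knowledge, the theorem of \cite{LSZ16} is still the most
general description of the facelift itself.

\medskip

It is natural to ask whether the assumption on hedging prices is merely
technical. It is not: without it, facelifts of a different shape appear. The
investor may be able to stay solvent only by taking a bet that does not
become small with the horizon, and the limit then records the cost of that
bet. In general the number $\Phi$ has to be replaced by a convex functional
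on distributions of terminal wealth, which we call a germ functional.

Its definition rests on Dybvig's price of a distribution \cite{Dyb88}, in the
form that Jouini and Kallal \cite{JK01} gave it for imperfect markets; see
also \cite{BS22}. These papers work with a fixed horizon. We pass to the
limit after discarding a small lower quantile, which separates the regular
part of a pricing measure from the mass that escapes to rare events. The
idea of assuming a finite dual value instead of reasonable elasticity is due
to Kramkov and Schachermayer \cite{KS03}.

\medskip

Section \ref{sec:example} shows the new phenomena in a Black--Scholes model.
Section \ref{sec:general} contains the main theorem. It applies to bounded
endowments that are continuous in probability at zero, in markets where the
superhedging theorem holds, and to Inada utilities with finite dual value. It
identifies all subsequential limits of the value functions, except at one
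wealth level. It also locates the exact threshold at which the facelift
begins and decides when the facelift is classical. The theorem of
\cite{LSZ16} is a special case.

Section \ref{sec:converse} proves a converse: the structure found in Section
\ref{sec:general} is the only restriction on a germ functional, provided
countably many assets are allowed. For power and logarithmic utilities this
gives a complete list of facelifts, and one asset is enough to produce each
of them. Section \ref{sec:proofexample} proves the proposition stated in
Section \ref{sec:example}.

\section{An illustrative example}\label{sec:example}

We take the introductory model of \cite{LSZ16} and make one change: the
endowment may also depend on the stock.

\subsection{The market model}
Let $B$ and $W$ be independent Brownian motions on $[0,1]$, with their
augmented natural filtration. The interest rate is zero and
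\[ dS_t=S_t(\mu\,dt+\sigma\,dB_t),\qquad S_0=1,\quad \sigma>0. \]
Let $\sX$ be the set of stochastic integrals $\int_0^\cdot\pi\,dS$ that are
bounded from below by a constant. Let $\sM$ be the set of probabilities
$\QQ\sim\PP$ under which every $X\in\sX$ is a supermartingale, and let $\sZ$
be the set of their density processes.

\subsection{The value functions}
The utility is $U(x)=x^p/p$ with $p<1$, $p\neq0$, or $U(x)=\log x$. We put
$U(0)=U(0+)$, $U=-\infty$ on $(-\infty,0)$, and $V(z)=\sup_{x>0}(U(x)-xz)$.
At the horizon $T\in(0,1]$ the investor receives $\vp_T=f(S_T,W_T)$, where
$f$ is bounded and continuous. The primal and dual value functions are
\begin{equation}\label{eq:uv}
\begin{split}
u(T,x)&=\sup_{X\in\sX}\EE[U(x+X_T+\vp_T)],\qquad x\in\R,\\
v(T,z)&=\inf_{Z\in\sZ}\EE[V(zZ_T)+zZ_T\vp_T],\qquad z>0.
\end{split}
\end{equation}
An expectation is $-\infty$ if the negative part is not integrable.

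\subsection{The classical facelift}
For constants $\phi$ and $\psi$ let
\[ \uV(z;\phi,\psi)=\sup_{x>-\psi}\big(U(x+\phi)-xz\big). \]
The facelift is \textbf{classical}, with constant $\Phi\le\vp_0$, if
\begin{align}
\lim_{T\searrow0}v(T,z)&=\uV(z;\vp_0,\Phi)\quad\text{for all }z>0,
\label{eq:classv}\\
\lim_{T\searrow0}u(T,x)&=
\begin{cases}U(x+\vp_0),&x>-\Phi,\\-\infty,&x<-\Phi.\end{cases}
\label{eq:classu}
\end{align}
The European and American germ prices of \cite{LSZ16} are
\begin{equation}\label{eq:germs}
\Phi^E=\limsup_{T\searrow0}\ \inf_{Z\in\sZ}\EE[Z_T\vp_T],\qquad
\Phi^A=\lim_{T\searrow0}\ \inf_{Z\in\sZ,\ \tau\le T}\EE[Z_\tau\vp_\tau],
\end{equation}
where $\tau$ runs over stopping times. Theorem 3.5 of \cite{LSZ16} concerns a
semimartingale market satisfying NFLVR, a bounded RCLL endowment and a
reasonably elastic Inada utility with finite dual value. It states that if
$\Phi^A=\Phi^E$, then the facelift is classical with this constant.

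\subsection{Mixtures of facelifts}
Let $\uf(s)=\inf_{w\in\R}f(s,w)$. The following result is proved in Section
\ref{sec:proofexample}.

\begin{proposition}\label{pro:example}
In the model of this section, for every $z>0$,
\[ \lim_{T\searrow0}\Big(v(T,z)-\EE\big[\uV(z;\vp_0,\uf(S_T))\big]\Big)=0. \]
The functions $v(T,\cdot)$ converge pointwise as $T\searrow0$ if and only if
$\uf(S_T)$ converges in law. The facelift is classical with constant $\Phi$
if and only if $\uf(S_T)\to\Phi$ in probability.
\end{proposition}

\begin{remark}\label{rem:examples}\
\begin{enumerate}
\item \emph{The classical formula can fail.} Let
$f(s,w)=-\min\{1,e^w(s-1)^+\}$. This is a short position in an uncertain
number of at-the-money calls, with a cap on the loss. Here $\vp_0=0$,
$\uf=-\one_{(1,\infty)}$ and $\PP[S_T>1]\to\frac12$. Hence
$v(T,z)\to\frac12V(z)+\frac12\uV(z;0,-1)$. Conjugation, justified by Theorem
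\ref{thm:main} below, gives
\[
\lim_{T\searrow0}u(T,x)=
\begin{cases}
U(x),&x\ge1,\\
\frac12U(1)+\frac12U(2x-1),&\frac12<x<1,\\
-\infty,&x<\frac12.
\end{cases}
\]
In the middle range, solvency forces the investor to buy a digital option on
the stock.

\item \emph{The condition $\Phi^A=\Phi^E$ is not necessary.} Let $F$ be the
complement of $\bigcup_{n\ge1}(1+2^{-n},1+2^{-n}+4^{-n})$ and
\[ f(s,w)=-\min\{1,w^+\}-\min\{1,e^w\operatorname{dist}(s,F)\}. \]
Then $\vp_0=0$ and $\uf=-1-\one_{F^c}$. The set $F$ has Lebesgue density one
at $1$, so $\PP[S_T\in F]\to1$ and the facelift is classical with $\Phi=-1$.
By Theorem \ref{thm:main}, $\Phi^E=-1$. However, $\Phi^A=-2$. To see this,
take $s\notin F$ and let $\tau$ be the minimum of $T$ and the time at which
$S$ hits $s$. Give $B$ the drift $-\mu/\sigma$ and $W$ a constant drift. As
the latter tends to $+\infty$ and then $s\to1$, the price of $\vp_\tau$ tends
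to $-2$.
\end{enumerate}
\end{remark}

\section{A general market model}\label{sec:general}

Let $(\Omega,\sF_1,\{\sF_t\}_{t\in[0,1]},\PP)$ satisfy the usual conditions,
with $\sF_0$ trivial.

\subsection{The market and the endowment}
A \textbf{market} is a set $\sX$ of adapted RCLL gains processes, each null
at $0$ and bounded from below by a constant. The sets $\sM$ and $\sZ$ are
defined from $\sX$ as in Section \ref{sec:example}. Both are convex. All we
need is the superhedging theorem:
\begin{itemize}
\item[\textbf{(A1)}] $\sM\neq\emptyset$, and for all $T\in(0,1]$,
$g\in L^\infty(\sF_T)$ and $x\ge\sup_{\QQ\in\sM}\EE^\QQ[g]$ there is
$X\in\sX$ with $x+X_T\ge g$.
\end{itemize}
By \cite[Theorem 1.1 and Section 5]{DS98}, (A1) holds when $\sX$ consists of
the admissible integrals of an $\R^d$-valued semimartingale satisfying NFLVR.
This is the setting of \cite{LSZ16}.

An \textbf{endowment} is an adapted process $\vp$ such that, for some
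constant $M$,
\[ |\vp_T-\vp_0|\le M\ \text{ for all }T,\qquad
\vp_T\to\vp_0\ \text{ in probability as }T\searrow0. \]

\subsection{The utility function and the value functions}
We assume:
\begin{itemize}
\item[\textbf{(A2)}] $U:(0,\infty)\to\R$ is strictly increasing, strictly
concave and $C^1$, with $U'(0+)=\infty$ and $U'(\infty)=0$.
\end{itemize}
We write $I=(U')^{-1}$ and $U'(0)=\infty$. The extension of $U$ and the
objects $V$, $\uV$, $u$, $v$ and $\Phi^E$ are defined as in Section
\ref{sec:example}. As in \cite{LSZ16}, the dual value is finite:
\begin{itemize}
\item[\textbf{(A3)}] $v(1,z)<\infty$ for all $z>0$.
\end{itemize}
This is automatic if $U$ is bounded or if $\PP\in\sM$.

\subsection{The tail germ price and germ functionals}
The \textbf{tail germ price} $\Phi^*$ is the largest constant $p\le\vp_0$
such that
\begin{equation}\label{eq:tail}
\liminf_{T\searrow0}\ \inf_{Z\in\sZ}\EE\big[(Z_T-k)^+(\vp_T-p)\big]\ge0
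\quad\text{for every }k\ge0.
\end{equation}
The left side is nonincreasing and $1$-Lipschitz in $p$, and it is
nonnegative for $p=\vp_0-M$. So $\Phi^*$ exists, and a constant $p\le\vp_0$
satisfies \eqref{eq:tail} exactly when $p\le\Phi^*$. Taking $k=0$ gives
$\Phi^*\le\Phi^E$.

From now on, an integral sign without limits or differential denotes the
Lebesgue integral over $(0,1)$. Let
\begin{align*}
\sQ&=\{q:(0,1)\to[0,\infty)\ :\ q\text{ is bounded and nondecreasing}\},\\
\sY&=\{y:(0,1)\to[0,\infty)\ :\ y\text{ is nonincreasing and }\tint y\le1\}.
\end{align*}
Nonnegative constants are regarded as elements of $\sQ$. Every $y\in\sY$
satisfies $y(s)\le1/s$. By Helly's theorem and Fatou's lemma, each sequence
in $\sY$ has a subsequence that converges a.e.\ to an element of $\sY$. For a
random variable $\zeta\ge0$, let $\zeta^\uparrow$ and $\zeta^\dn$ be the
nondecreasing and the nonincreasing function on $(0,1)$ with the law of
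$\zeta$. Following \cite{Dyb88,JK01}, we assign to a quantile function
$q\in\sQ$ the price
\[ \rho_T(q)=\sup_{Z\in\sZ}\Big(\tint qZ_T^\dn-\EE[Z_T\vp_T]\Big). \]
Put $q^\delta=q\one_{(\delta,1)}$ for $\delta\in(0,1)$. Suppose that
$T_n\searrow0$ and that $\rho_{T_n}(q^\delta)$ converges for all $q$ and
$\delta$. Then
\[ \rho(q)=\lim_{\delta\searrow0}\ \lim_{n\to\infty}\rho_{T_n}(q^\delta),
\qquad q\in\sQ, \]
is called the \textbf{germ functional} along $(T_n)$. The outer limit is
monotone, and $\rho(q^\delta)=\lim_n\rho_{T_n}(q^\delta)$. In particular,
$-\rho(0)$ is the limit of the lower hedging prices of $\vp_{T_n}$. Neither
$\rho$ nor $\Phi^*$ depends on $U$.

\subsection{The form of the facelift and the main theorem}
A germ functional defines the static value functions
\begin{align*}
U_\rho(x)&=\sup\big\{\tint U(q)\ :\ q\in\sQ,\ \rho(q)\le x\big\},\\
V_\rho(z)&=\sup_{q\in\sQ}\big(\tint U(q)-z\rho(q)\big)
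=\sup_{x\in\R}\big(U_\rho(x)-xz\big),
\end{align*}
with $\sup\emptyset=-\infty$.

\begin{theorem}\label{thm:main}
Let $\vp$ be an endowment and assume \textup{(A1)--(A3)}.
\begin{enumerate}
\item Every sequence of horizons decreasing to $0$ has a subsequence along
which a germ functional exists. If $\rho$ is the germ functional along
$(T_n)$, then
\[ v(T_n,z)\to V_\rho(z)\ \text{ for }z>0,\qquad
u(T_n,x)\to U_\rho(x)\ \text{ for }x\ne\rho(0). \]
\item The germ functional is unique if and only if $\lim_{T\searrow0}v(T,1)$
exists for every bounded utility satisfying \textup{(A2)}. In that case the
limits in \textup{(1)} hold as $T\searrow0$.
\item We have $\lim_{T\searrow0}v(T,z)=V(z)+z\vp_0$ if and only if
$z\le U'(\vp_0-\Phi^*)$. The relation $\lim_{T\searrow0}u(T,x)=U(x+\vp_0)$
holds for $x>-\Phi^*$ and fails for $-\vp_0<x<-\Phi^*$.
\item For a constant $\Phi\le\vp_0$, each of \eqref{eq:classv} and
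\eqref{eq:classu} is equivalent to
\[ \Phi^*=\Phi^E=\Phi. \]
\end{enumerate}
\end{theorem}

\begin{remark}\
\begin{enumerate}
\item Part (4) contains Theorem 3.5 of \cite{LSZ16}, because
$\Phi^A\le\Phi^*\le\Phi^E$ in the setting of that paper. To see the first
inequality, fix $T_0$. As in \cite{LSZ16}, Proposition 4.3 of \cite{Kra96}
provides a bounded RCLL process $Y\le\vp$ on $[0,T_0]$ which is a
submartingale under every $\QQ\in\sM$ and has
$Y_0=\inf_{Z,\,\tau\le T_0}\EE[Z_\tau\vp_\tau]$. For $T\le T_0$ and
$Z\in\sZ$,
\[ \EE[(Z_T-k)^+(\vp_T-Y_0)]\ge\EE[(Z_T-Z_T\wedge k)(Y_T-Y_0)]
\ge-k\,\EE|Y_T-Y_0|. \]
The right side tends to $0$ with $T$, so $Y_0\le\Phi^*$.
\item The limit at $x=\rho(0)$ is not determined by $\rho$. Without trading,
$\vp_T=0$ and $\vp_T=-T$ have the same germ functional, but $u(T,0)$ equals
$U(0)$ in the first case and $-\infty$ in the second.
\end{enumerate}
\end{remark}

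\subsection{A proof of Theorem \ref{thm:main}}
Assumptions (A1)--(A3) are in force. Subtracting $\vp_0$ from the endowment
only shifts the wealth, the germ prices and the germ functionals, and
subtracts $z\vp_0$ from $v$. We therefore take $\vp_0=0$ and write
$a^*=-\Phi^*\ge0$.

The first lemma expresses the value functions through $\rho_T$. Conjugacy of
$u$ and $v$ goes back to \cite{CSW01,LZ13}, and the method of truncation and
minimax to \cite{KS99}. We give the proof because we need a truncation that
is uniform in $T$.

\begin{lemma}\label{lem:duality}
For $T\in(0,1]$ and $z>0$,
\begin{equation}\label{eq:dual}
v(T,z)=\sup_{q\in\sQ}\big(\tint U(q)-z\rho_T(q)\big)
=\sup_{x\in\R}\big(u(T,x)-xz\big).
\end{equation}
We have $u(T,x)=-\infty$ for $x<\rho_T(0)$, and
$u(T,x)=\inf_{z>0}(v(T,z)+xz)$ for $x>\rho_T(0)$. For each $\eps\in(0,1)$
there is $k$, independent of $T$ and $z$, such that
\begin{equation}\label{eq:trunc}
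v(T,z+\eps)\le\sup_{q\in\sQ,\ q\le k}\big(\tint U(q)-z\rho_T(q)\big)
+\eps(z+M+1).
\end{equation}
\end{lemma}

\begin{proof}
The bound $V(r)\ge U(1)-r$, (A3) and Jensen's inequality show that $v$ is
finite. Since $\{zZ:z>0,\ Z\in\sZ\}$ is a convex cone, $v(T,\cdot)$ is convex,
hence continuous.

For $g\in L^\infty_+(\sF_T)$ let $\Pi(g)=\sup_{Z}\EE[Z_T(g-\vp_T)]$. By (A1),
the supermartingale property and monotone convergence,
\begin{equation}\label{eq:static}
u(T,x)=\sup\{\EE[U(g)]\ :\ g\in L^\infty_+(\sF_T),\ \Pi(g)\le x\}.
\end{equation}
The Hardy--Littlewood inequality $\EE[gZ_T]\ge\int g^\uparrow Z_T^\dn$ gives
$\rho_T(g^\uparrow)\le\Pi(g)$. Fenchel's inequality gives
$\int U(q)\le\EE[V(zZ_T)]+z\int qZ_T^\dn$. Hence
\begin{equation}\label{eq:chain}
\begin{split}
\sup_x\big(u(T,x)-xz\big)&=\sup_g\big(\EE[U(g)]-z\Pi(g)\big)\\
&\le\sup_q\big(\tint U(q)-z\rho_T(q)\big)\le v(T,z).
\end{split}
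\end{equation}

Fix $\eps\in(0,1)$ and choose $Z^0\in\sZ$ with $\EE[V^+(\eps Z^0_1)]<\infty$.
For $k\ge1$ let
\[ h_k(r)=\sup_{w>0}\big(U(w)-U(w\wedge k)-wr\big),\qquad r>0. \]
This function is convex, satisfies $0\le h_k\le(V-U(1))^+$ and vanishes for
$r\ge U'(k)$. By dominated convergence we can fix $k$ with
$\EE[h_k(\eps Z_1^0)]\le\eps$. By Jensen's inequality,
$\EE[h_k(\eps Z_T^0)]\le\eps$ for all $T$.

Let $\tilde V(r)=\max_{\eps\le w\le k}(U(w)-wr)$. For $w>0$, the point
$w'=\eps\vee(w\wedge k)$ satisfies $U(w\wedge k)\le U(w')$ and $w\ge w'-\eps$.
Therefore
\[ V(r+r')\le\tilde V(r)+\eps r+h_k(r'),\qquad r,r'>0. \]
Apply this with $r=zZ_T$ and $r'=\eps Z^0_T$, and note that
$(zZ+\eps Z^0)/(z+\eps)\in\sZ$. With
$\sB=\{g\in L^\infty(\sF_T):\eps\le g\le k\}$ we obtain
\[ v(T,z+\eps)\le\inf_{Z\in\sZ}\ \max_{g\in\sB}\
\EE[U(g)-zZ_T(g-\vp_T)]+\eps(z+M+1). \]
The set $\sB$ is convex and weakly compact in $L^2$. The expectation is affine
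in $Z$. As a function of $g\in\sB$ it is concave and norm continuous, hence
weakly upper semicontinuous. Under these conditions the minimax theorem
\cite{Fan53} allows us to exchange the infimum and the maximum:
\[ v(T,z+\eps)\le\max_{g\in\sB}\big(\EE[U(g)]-z\Pi(g)\big)+\eps(z+M+1). \]
This implies \eqref{eq:trunc}. Letting $\eps\searrow0$ gives equality
throughout \eqref{eq:chain}.

Finally, by \eqref{eq:static} and \eqref{eq:dual}, $u(T,\cdot)$ is concave
and nondecreasing. It equals $-\infty$ below $\Pi(0)=\rho_T(0)$ and is finite
above that point. Above $\rho_T(0)$ it is therefore recovered from its
conjugate.
\end{proof}

The next lemma describes germ functionals. In \eqref{eq:rep}, $y$ is the
limit in law of a sequence of densities, $1-\int y$ is the mass lost to rare
events, and $\psi$ is the average of the endowment under that mass.

\begin{lemma}\label{lem:rep}
Every sequence $T_n\searrow0$ has a subsequence along which a germ functional
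exists. Every germ functional has the form
\begin{equation}\label{eq:rep}
\rho(q)=\sup_{(y,\psi)\in K}\Big(\tint qy-\big(1-\tint y\big)\psi\Big)
\end{equation}
for a set $K\subseteq\sY\times[-M,M]$ that contains $(1,0)$. A constant
$a\ge0$ satisfies $\rho(a)=a$ for all germ functionals $\rho$ if and only if
$a\ge a^*$.
\end{lemma}

\begin{proof}
We have $|\rho_T(q)|\le\sup q+M$. Since $Z_T^\dn(s)\le1/s$,
\begin{equation}\label{eq:lip}
|\rho_T(q^\delta)-\rho_T(\tilde q^\delta)|\le\delta^{-1}\tint|q-\tilde q|.
\end{equation}
Use a diagonal argument over a countable $L^1$-dense subset of $\sQ$ and over
$\delta=1/j$, $j\ge2$. It gives the first claim, because
$q^\delta=(q^\delta)^{1/j}$ for $1/j\le\delta$.

Call $(y,c)\in\sY\times\R$ a \emph{cluster pair} of $(T_n)$ if there are
$Z^n\in\sZ$ such that, along a subsequence, $\zeta_n=Z^n_{T_n}$ satisfies
\[ \zeta_n^\dn\to y\ \text{ a.e.},\qquad \EE[\zeta_n\vp_{T_n}]\to c. \]
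Every choice of $(Z^n)$ produces a cluster pair. Along the subsequence,
$\int q^\delta\zeta_n^\dn\to\int q^\delta y$ by bounded convergence. So if
$\rho$ is the germ functional along $(T_n)$, then
$\rho(q^\delta)\ge\int q^\delta y-c$ for every cluster pair. Equality holds
for a pair that comes from asymptotic maximizers in $\rho_{T_n}(q^\delta)$.
Taking the supremum over $\delta$, we get
\begin{equation}\label{eq:cluster}
\rho(q)=\sup\big\{\tint qy-c\ :\ (y,c)\text{ is a cluster pair of }(T_n)\big\}.
\end{equation}

Now $(\zeta_n-k)^+=\zeta_n-\zeta_n\wedge k$ and $\EE|\vp_{T_n}|\to0$. Hence,
along the subsequence, for all $k\ge0$ and $a\in\R$,
\begin{equation}\label{eq:split}
\EE\big[(\zeta_n-k)^+(\vp_{T_n}+a)\big]\to c+a\big(1-\tint(y\wedge k)\big).
\end{equation}
Taking $a=\pm M$ and $k\to\infty$ gives $|c|\le M(1-\int y)$. Thus
$c=(1-\int y)\psi$ with $|\psi|\le M$, where we choose $\psi=0$ if $\int y=1$.
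A constant sequence $Z^n=Z$ gives $y=1$, since $Z_T\to Z_0=1$ a.s. This
proves \eqref{eq:rep}.

Let $a\ge0$. We have $a\ge a^*$ exactly when \eqref{eq:tail} holds with
$p=-a$. This means that the limit in \eqref{eq:split} is nonnegative for all
$k$ and all cluster pairs of all sequences. That limit is nonincreasing in
$k$, so the condition reads $a\int y-c\le a$ for all cluster pairs. By passing
to a further subsequence, each cluster pair belongs to a sequence that has a
germ functional. By \eqref{eq:cluster}, the condition says that $\rho(a)\le a$
for every $\rho$. The inequality $\rho(a)\ge a$ always holds, since
$(1,0)\in K$.
\end{proof}

By \eqref{eq:rep}, a germ functional is finite, convex and nondecreasing, and
$\rho(q+\eps)\le\rho(q)+\eps$ for $\eps>0$. By Fatou's lemma it is lower
semicontinuous under a.e.\ convergence. Since $q$ and $y$ are oppositely
ordered, $\int qy\le\int q\int y$, so $\rho(q)\le\rho(a^*\vee\int q)$. Lemma
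\ref{lem:rep} now gives
\begin{equation}\label{eq:sandwich}
\rho(0)\vee\tint q\ \le\ \rho(q)\ \le\ a^*\vee\tint q .
\end{equation}
In particular $0\le\rho(0)\le a^*$. By Jensen's inequality,
\[ U(1)-z\rho(1)\le V_\rho(z)\le V(z),\qquad
U(x-\rho(0))\le U_\rho(x)\le U(x). \]
So $V_\rho$ is finite and convex, hence continuous. The function $U_\rho$ is
concave and nondecreasing, and equals $-\infty$ below $\rho(0)$. Above
$\rho(0)$ it is finite, continuous and equal to $\inf_{z>0}(V_\rho(z)+xz)$.

\begin{lemma}\label{lem:conv}
Part \textup{(1)} of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
Only the two limits remain to be proved. For the lower bounds, take $q\in\sQ$
and $\eps,\delta\in(0,1)$, and put $\tilde q=q^\delta+\eps$. Since
$\int Z_T^\dn=1$,
\[ \rho_{T_n}(\tilde q)=\rho_{T_n}(q^\delta)+\eps\to\rho(q^\delta)+\eps
\le\rho(q)+\eps. \]
By Lemma \ref{lem:duality},
$\liminf_nv(T_n,z)\ge\int U(\tilde q)-z(\rho(q)+\eps)$. If $\rho(q)+\eps<x$,
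then $\rho_{T_n}(0)\le\rho_{T_n}(\tilde q)<x$ for large $n$, and the same
lemma gives $u(T_n,x)\ge\int U(\tilde q)$. As $\delta\searrow0$,
$\int U(\tilde q)$ tends to $\int U(q+\eps)\ge\int U(q)$. We conclude that
\[ \liminf_nv(T_n,z)\ge V_\rho(z),\qquad
\liminf_nu(T_n,x)\ge\sup_{x'<x}U_\rho(x'). \]
The last supremum is $U_\rho(x)$ when $x>\rho(0)$.

For the upper bounds, fix $z$ and $\eps$, and take $k$ as in
\eqref{eq:trunc}. Let $q_n\le k$ attain the supremum there, for $T=T_n$, up to
$1/n$. Pass to a subsequence along which $v(T_n,z+\eps)$ tends to its upper
limit and, by Helly's theorem, $q_n\to q\in\sQ$ a.e.\ and in $L^1$. Fatou's
lemma gives $\limsup_n\int U(q_n)\le\int U(q)$. By \eqref{eq:lip},
\[ \rho_{T_n}(q_n)\ge\rho_{T_n}(q_n^\delta)
\ge\rho_{T_n}(q^\delta)-\delta^{-1}\tint|q_n-q|\to\rho(q^\delta), \]
so $\liminf_n\rho_{T_n}(q_n)\ge\rho(q)$. Hence, for the original sequence,
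\[ \limsup_nv(T_n,z+\eps)\le V_\rho(z)+\eps(z+M+1). \]
Replace $z$ by $z-\eps$ and let $\eps\searrow0$. By continuity of $V_\rho$ we
get $\limsup_nv(T_n,z)\le V_\rho(z)$. It follows that
\begin{equation}\label{eq:limsupu}
\limsup_nu(T_n,x)\le\inf_{z>0}\big(V_\rho(z)+xz\big),\qquad x\in\R,
\end{equation}
and the right side is $U_\rho(x)$ for $x>\rho(0)$. For $x<\rho(0)$ we have
$u(T_n,x)=-\infty$ for large $n$.
\end{proof}

Next we recover $\rho$ from the facelifts. The utility in the proof is the one
that makes a given distribution optimal, a standard device in the theory of
cost-efficiency \cite{Dyb88,JK01,BS22}.

\begin{lemma}\label{lem:ident}
Part \textup{(2)} of Theorem \ref{thm:main} holds.
\end{lemma}

\begin{proof}
If the germ functional is unique, part (1) and a subsequence argument give
the full limits. For the converse, let $\rho$ be a germ functional. For a
bounded continuous function $U$ on $[0,\infty)$ put
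$G(U)=\sup_q(\int U(q)-\rho(q))$. If $U$ satisfies (A2), then
$G(U)=V_\rho(1)$, and by hypothesis this number does not depend on $\rho$. So
it suffices to show that
\begin{equation}\label{eq:ident}
\rho(q_0)=\sup_U\big(\tint U(q_0)-G(U)\big),\qquad q_0\in\sQ,
\end{equation}
where $U$ runs over the bounded utilities satisfying (A2). The inequality
``$\ge$'' is clear.

Take $(y,\psi)\in K$ and $k>0$, and let $c=(1-\int y)\psi$. Extend
$\tilde y=y\wedge k$ by $\tilde y(0)=k$ and $\tilde y(1)=0$. Let $\ell(r)$ be
the Lebesgue measure of $\{q_0\le r\}$ and
\[ U_0(w)=\int_0^w\tilde y(\ell(r))\,dr. \]
This function is bounded, Lipschitz, concave and nondecreasing. We have
$\ell(r)\le s$ for $r<q_0(s)$, and $\ell(r)\ge s$ for $r\ge q_0(s)$. So
$w\mapsto U_0(w)-w\tilde y(s)$ is maximal at $w=q_0(s)$. Therefore, for every
$q\in\sQ$,
\[ \tint U_0(q)-\rho(q)\le\tint\big(U_0(q)-q\tilde y\big)+c
\le\tint\big(U_0(q_0)-q_0\tilde y\big)+c. \]
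That is, $\int U_0(q_0)-G(U_0)\ge\int q_0\tilde y-c$. The bounded functions
\[ U_\eta(w)=\frac1\eta\int_w^{w+\eta}U_0(r)\,dr+\frac{\eta\sqrt w}{1+\sqrt w} \]
satisfy (A2) and converge uniformly to $U_0$ as $\eta\searrow0$. The right
side of \eqref{eq:ident} is thus at least $\int q_0\tilde y-c$. Let
$k\to\infty$ and take the supremum over $K$.
\end{proof}

\begin{lemma}\label{lem:threshold}
Parts \textup{(3)} and \textup{(4)} of Theorem \ref{thm:main} hold.
\end{lemma}

\begin{proof}
Fix $z$ and let $w=I(z)$. By part (1), $v(T,z)\to V(z)$ exactly when
$V_\rho(z)=V(z)$ for every germ functional. If $w\ge a^*$, then
$V(z)\ge V_\rho(z)\ge U(w)-z\rho(w)=V(z)$.

Conversely, suppose that $V_\rho(z)=V(z)$, and let $(q_n)$ be a maximizing
sequence. The function $\chi(r)=V(z)-U(r)+zr$ is convex and nonnegative, and
it vanishes only at $w$. We have
\[ \tint\chi(q_n)+z\big(\rho(q_n)-\tint q_n\big)\to0, \]
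and both terms are nonnegative. For each $\eta>0$ there is a constant $C$
with $|r-w|\le\eta+C\chi(r)$ for all $r\ge0$. So $q_n\to w$ in $L^1$, and
$\rho(q_n)\to w$. Lower semicontinuity along an a.e.\ convergent subsequence
gives $\rho(w)\le w$. If this holds for every $\rho$, then $w\ge a^*$ by Lemma
\ref{lem:rep}. This proves the dual statement in (3).

For $x>a^*$, \eqref{eq:sandwich} gives $x>\rho(0)$ and $U_\rho(x)=U(x)$ for
every $\rho$. For $0<x<a^*$, put $z=U'(x)$. By the dual statement, some germ
functional has $V_\rho(z)<V(z)$. Along its sequence, \eqref{eq:limsupu} gives
$\limsup_nu(T_n,x)<V(z)+xz=U(x)$. This completes (3).

For (4), let $a=-\Phi\ge0$. The number $-\Phi^E$ is the smallest value of
$\rho(0)$ over all germ functionals, and $\rho(0)\le a^*$. So
$\Phi^*=\Phi^E=\Phi$ is equivalent to
\begin{equation}\label{eq:crit}
a^*\le a\le\rho(0)\quad\text{for every germ functional }\rho.
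\end{equation}
If \eqref{eq:crit} holds, then $\rho(q)=a\vee\int q$ by \eqref{eq:sandwich}.
Part (1) and Jensen's inequality then give \eqref{eq:classv} and
\eqref{eq:classu}.

Assume \eqref{eq:classv}. Note that
\begin{equation}\label{eq:H}
\uV(z;0,-a)=U\big(a\vee I(z)\big)-z\big(a\vee I(z)\big).
\end{equation}
This equals $V(z)$ whenever $I(z)\ge a$, so $a^*\le a$ by (3). If $a=0$, then
$a\le\rho(0)$ is clear. If $a>0$, then for every $\eps>0$ and all large $z$,
\[ U(\eps)-z(\rho(0)+\eps)\le V_\rho(z)=U(a)-za, \]
and again $a\le\rho(0)$.

Assume \eqref{eq:classu}. Then $a^*\le a$ by (3). Also $a\le\rho(0)$, because
$U_\rho$ is finite above $\rho(0)$.
\end{proof}

\section{Which facelifts occur}\label{sec:converse}

We keep the normalization $\vp_0=0$. The next result shows that nothing can be
added to the description \eqref{eq:rep}.

\begin{theorem}\label{thm:converse}
A map $\rho:\sQ\to\R$ is a germ functional of some endowment with $\vp_0=0$,
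in some market satisfying \textup{(A1)}, if and only if it has the form
\eqref{eq:rep} for some $M$ and some $K\subseteq\sY\times[-M,M]$ containing
$(1,0)$.

In that case $\rho$ is the unique germ functional of a bounded RCLL endowment
in a frictionless market satisfying \textup{(A1)}, with $\PP\in\sM$. This
market has countably many assets, finitely many at each trading date. If
every $y$ appearing in $K$ is constant on each interval
$(\frac{i-1}d,\frac id)$, then $d$ assets with bounded martingale prices
suffice.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lem:rep}. For the converse, let
$(y_j,\psi_j)_{j\ge0}$ be dense in $K$ for the norm of $L^1\times\R$, with
$(y_0,\psi_0)=(1,0)$. Put $\eps_n=2^{-n}$. Put $d_n=d$ under the last
hypothesis of the theorem, and $d_n=n$ otherwise.

\emph{Step 1: one period.} For $n\ge1$ let
$\Omega_n=\{1,\dots,d_n\}\cup\{e_0,\dots,e_n\}$, where the $e_j$ are
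additional points. For $0\le j\le n$ define a probability $Q_{n,j}$ on
$\Omega_n$ by
\[ Q_{n,j}(i)=(1-\eps_n)\int_{(i-1)/d_n}^{i/d_n}y_j(s)\,ds,\qquad
Q_{n,j}(e_j)=1-(1-\eps_n)\tint y_j>0, \]
and $Q_{n,j}(e_l)=0$ for $l\ne j$. These $n+1$ measures are linearly
independent, so the functions that they all annihilate form a space of
dimension $d_n$. Let the components of $\xi_n:\Omega_n\to\R^{d_n}$ be a basis
of this space, with $|\xi_n|\le\eps_n$. A probability gives $\xi_n$ mean zero
exactly when it equals $\sum_j\alpha_jQ_{n,j}$ for some coefficients
$\alpha_j$. These sum to one, and evaluation at $e_j$ shows that they are
nonnegative. Let
\[ P_n=(1-\eps_n)Q_{n,0}+\frac{\eps_n}n\sum_{j=1}^nQ_{n,j}. \]
This measure has full support, and
\begin{equation}\label{eq:Pn}
(1-\eps_n)^2\le d_nP_n(i)\le1+d_n\eps_n,\qquad
P_n(\{e_0,\dots,e_n\})\le2\eps_n.
\end{equation}
Finally, let $\phi_n(i)=0$ and $\phi_n(e_j)=\psi_j$.

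\emph{Step 2: the market.} Let $\PP=\bigotimes_nP_n$, with coordinates
$\omega_n$, and regard $\xi_n$ and $\phi_n$ as functions of $\omega_n$. Put
$t_n=1/n$ and let $\sF_t$ be the completion of $\sigma(\omega_n:t_n\le t)$.
The usual conditions hold by Kolmogorov's zero-one law. Let
$\vp_t=\phi_{\lceil1/t\rceil}$ and $\vp_0=0$. By \eqref{eq:Pn} and the
Borel--Cantelli lemma, almost every path of $\vp$ vanishes near $0$. So $\vp$
is a bounded RCLL endowment.

Prices move only at the dates $t_n$, with increments $\xi_n$. If $d_n=d$, then
$S_t=\sum_{t_n\le t}\xi_n$ is a bounded $\R^d$-valued martingale. We take its
admissible integrals as $\sX$, and (A1) holds. If $d_n=n$, let $\sX$ consist
of the adapted RCLL processes that are null at $0$, bounded from below and
constant between the dates, and whose jump at $t_n$ is $\pi_n\cdot\xi_n$ with
$\pi_n$ measurable for $\sF_{t_{n+1}}$. In both cases,
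\[ \sM=\{\QQ\sim\PP\ :\ \EE^\QQ[\xi_n|\sF_{t_{n+1}}]=0\text{ for all }n\}. \]
The inclusion ``$\subseteq$'' follows from bounded one-period strategies. For
the other one, note that $X\wedge k$ is a bounded $\QQ$-supermartingale for
$X\in\sX$ and $k>0$, by Jensen's inequality and right-continuity at $0$. Then
let $k\to\infty$.

\emph{Step 3: (A1) when $d_n=n$.} Let $g\in L^\infty(\sF_{t_m})$, and write
$Q_{n,j}[\cdot]$ for integration in the variable $\omega_n$. Put $Y_m=g$ and,
for $n\ge m$,
\[ Y_{n+1}=\max_{j\le n}Q_{n,j}[Y_n],\qquad
D_n=\sum_{j=0}^n\frac{Y_{n+1}-Q_{n,j}[Y_n]}{Q_{n,j}(e_j)}
\one_{\{\omega_n=e_j\}}\ge0. \]
Every $Q_{n,j}$ annihilates $Y_n-Y_{n+1}+D_n$, so this variable has the form
$\pi_n\cdot\xi_n$. In particular $\EE[D_n]=\EE[Y_{n+1}]-\EE[Y_n]$, and
$\sum_nD_n<\infty$ a.s. The bounded backward supermartingale $(Y_n)$ converges
a.s.\ to a constant $Y_\infty$. Thus
\[ X_{t_n}=Y_n-Y_\infty+\sum_{l\ge n}D_l,\qquad n\ge m, \]
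defines a process $X\in\sX$, stopped at $t_m$, with $Y_\infty+X_{t_m}\ge g$.

It remains to bound $Y_\infty$. We have $\EE[Y_n]=\EE^\QQ[g]$, where
$\QQ\ll\PP$ draws $\omega_l$ from a maximizing $Q_{l,j}$ for $m\le l<n$, and
from $P_l$ otherwise. Since $(1-\eta)\QQ+\eta\PP\in\sM$ for $\eta\in(0,1)$, we
get $Y_\infty=\lim_n\EE[Y_n]\le\sup_{\QQ\in\sM}\EE^\QQ[g]$.

\emph{Step 4: the germ functional.} Fix $q\in\sQ$ that vanishes near $0$, and
let $n=\lceil1/T\rceil$. For strictly positive weights
$\alpha=(\alpha_0,\dots,\alpha_n)$ with sum one, let $\zeta_\alpha$ be the
$P_n$-density of $\sum_j\alpha_jQ_{n,j}$, and let
$y_\alpha=\sum_j\alpha_jy_j\in\sY$. Each $\zeta_\alpha(\omega_n)$ equals $Z_T$
for some $Z\in\sZ$.

Conversely, for $Z\in\sZ$ we have $\EE[Z_T|\omega_n]=\zeta_\alpha$ for some
$\alpha$, by Step 1. Then $\EE[Z_T\vp_T]=\EE[\zeta_\alpha\phi_n]$ and
$\int qZ_T^\dn\le\int q\zeta_\alpha^\dn$. For $q=\one_{(s,1)}$ this inequality
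follows from Jensen's inequality and the identity
\[ \int_s^1\zeta^\dn(t)\,dt=\sup_{r\ge0}\big(\EE[\zeta\wedge r]-rs\big), \]
and a general $q$ is a.e.\ a mixture of such indicators. Hence
\[ \rho_T(q)=\sup_\alpha\Big(\tint q\zeta_\alpha^\dn
-\EE[\zeta_\alpha\phi_n]\Big). \]
Here $\EE[\zeta_\alpha\phi_n]$ differs from $\sum_j\alpha_j(1-\int y_j)\psi_j$
by at most $M\eps_n$.

We claim that $\sup_\alpha|\int q\zeta_\alpha^\dn-\int qy_\alpha|\to0$ as
$n\to\infty$. By compactness of $\sY$, it suffices to consider weights
$\alpha^n$, along a subsequence, for which $y_{\alpha^n}\to y$ a.e. Let
$\bar y_n$ be the step function obtained by averaging $y_{\alpha^n}$ over the
$d_n$ cells. If $d_n=d$, then $\bar y_n=y_{\alpha^n}$ a.e. If $d_n=n$, then
$y_{\alpha^n}(s+\frac1n)\le\bar y_n(s)\le y_{\alpha^n}(s-\frac1n)$ for
$\frac1n<s<1-\frac1n$. In both cases $\bar y_n\to y$ a.e. Now
$\zeta_{\alpha^n}(i)$ is the value of $\bar y_n$ on the $i$-th cell, multiplied
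by $(1-\eps_n)/(d_nP_n(i))$. By \eqref{eq:Pn}, this factor tends to $1$
uniformly in $i$, and the total-variation distance between $P_n$ and the
uniform law on $\{1,\dots,d_n\}$ tends to $0$. So $\zeta_{\alpha^n}$ converges
in law to $y$, which means that $\zeta_{\alpha^n}^\dn\to y$ a.e. Both
integrals tend to $\int qy$ by bounded convergence, and the claim follows.

We have shown that
\[ \rho_T(q)=\max_{j\le n}\Big(\tint qy_j-\big(1-\tint y_j\big)\psi_j\Big)+o(1)
\to\rho(q)\quad\text{as }T\searrow0. \]
For general $q\in\sQ$, \eqref{eq:rep} gives $\rho(q)=\sup_\delta\rho(q^\delta)$.
So $\rho$ is the unique germ functional.
\end{proof}

For constant relative risk aversion, the classification can be stated without
germ functionals. Call $C$ a \textbf{profile} with endpoint $b\ge0$ if
$C:(b,\infty)\to(0,\infty)$ is concave and $C(x)=x$ for all large $x$.

\begin{corollary}\label{cor:crra}\
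\begin{enumerate}
\item Let $U$ be a power or logarithmic utility, let $\vp$ be an endowment
with $\vp_0=0$, and assume \textup{(A1)} and \textup{(A3)}. For every germ
functional $\rho$ there is a profile $C$ with endpoint $b=\rho(0)$ such that
$U_\rho=U\circ C$ on $(b,\infty)$.
\item For every profile $C$ with endpoint $b$ there are a market with one
bounded martingale asset and a bounded RCLL endowment with $\vp_0=0$ such
that, for every $U$ satisfying \textup{(A2)},
\[ \lim_{T\searrow0}u(T,x)=
\begin{cases}U(C(x)),&x>b,\\-\infty,&x<b.\end{cases} \]
\end{enumerate}
\end{corollary}

\begin{proof}
(1) The functional $m(q)=U^{-1}(\int U(q))$ is a power mean of order less than
one, or the geometric mean. It is therefore concave. Since $\rho$ is convex,
$C(x)=\sup\{m(q):\rho(q)\le x\}$ is concave on $(b,\infty)$. It satisfies
$x-b\le C(x)\le x$, and $C(x)=x$ for $x>a^*$ by \eqref{eq:sandwich}.

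(2) Choose $a>b$ with $C(x)=x$ for $x\ge a$. By concavity, $C$ is increasing
and $C(x)\le x$. The function
\[ R(w)=\inf\{x>b:C(x)\ge w\},\qquad w\ge0, \]
is convex and nondecreasing. It satisfies $R(0)=b$ and $R(w)\ge w$, with
equality for $w\ge a$. So $R$ is the supremum of its supporting lines
$w\mapsto\theta w+\beta$ with $\theta\in[0,1]$. At a point of contact $w_0$ we
have $\beta\ge(1-\theta)w_0\ge0$, and evaluation at $a$ gives
$\beta\le(1-\theta)a$. Thus $\beta=-(1-\theta)\psi$ with $\psi\in[-a,0]$, and
the line $w\mapsto w$ corresponds to the pair $(1,0)$.

Consequently $\rho(q)=R(\int q)$ has the form \eqref{eq:rep} with constant
functions $y=\theta$, and Theorem \ref{thm:converse} applies with $d=1$. For
$x>b$, the inequality $R(w)\le x$ is equivalent to $w\le C(x)$. So
$U_\rho(x)=U(C(x))$ by Jensen's inequality. Since $\PP\in\sM$, (A3) holds, and
Theorem \ref{thm:main} gives the limit.
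\end{proof}

\begin{remark}
The classical facelifts are those whose profile is the identity on
$(b,\infty)$. They form a one-parameter family inside an infinite-dimensional
class. We do not determine all the germ functionals that can occur with a
prescribed finite number of assets.
\end{remark}

\section{A proof of Proposition \ref{pro:example}}\label{sec:proofexample}

We return to the model of Section \ref{sec:example}. We may assume that
$\vp_0=0$ and $|f|\le M$. Let $Z=\mathcal E(-\frac\mu\sigma B)\in\sZ$. Since
$Z_1$ has moments of all real orders, (A1)--(A3) hold. Put $L_T=-\uf(S_T)$.
The function $\uf$ is upper semicontinuous, hence Borel, and
$L_T+\vp_T\ge0$.

The following lemma says that the cheapest way to stay solvent is to hedge
$L_T$. Its proof follows Remark 4.1 of \cite{LSZ16}; see also the treatment of
unique superreplicability in \cite{LSZ20}.

\begin{lemma}\label{lem:floor}
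If $X\in\sX$ and $x+X_T+\vp_T\ge0$, then $x+X_T\ge L_T$.
\end{lemma}

\begin{proof}
Fix $w\in\R$ and $t<T$, and let $h=T-t$. Let $\QQ$ give $B$ the drift
$-\mu/\sigma$, and give $W$ the drift $(w-W_t)/h$ on $(t,T]$. The latter is
constant given $\sF_t$, so the Girsanov density is a martingale and
$\QQ\in\sM$. Hence
\[ x+X_t\ge-\EE^\QQ[f(S_T,W_T)|\sF_t]. \]
Under $\QQ$ and given $\sF_t$, the pair $(S_T,W_T)$ has the law of
$(S_te^{\sigma\sqrt hN-\sigma^2h/2},\,w+\sqrt hN')$, where $N$ and $N'$ are
independent standard normal variables. Let $t\nearrow T$ along a sequence.
Continuity of $X$, $S$ and $f$ gives $x+X_T\ge-f(S_T,w)$ a.s. Now take the
supremum over rational $w$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:example}]
Let $H(z,a)=\uV(z;0,-a)$. Formula \eqref{eq:H} holds for all $a\in\R$, so $H$
is continuous on $(0,\infty)\times\R$.

By Lemma \ref{lem:floor}, a nonnegative terminal wealth $g=x+X_T+\vp_T$
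satisfies $g\ge L_T+\vp_T$. Thus $U(g)\le H(zZ_T,L_T+\vp_T)+zZ_Tg$, and
\eqref{eq:dual} yields
\[ v(T,z)\le\EE[H(zZ_T,L_T+\vp_T)]+z\,\EE[Z_T\vp_T]. \]
The variables $H(zZ_T,L_T+\vp_T)$ lie between $U(2M+1)-(2M+1)zZ_T$ and
$V(zZ_T)$, so they are bounded in $L^2$. Since $Z_T\to1$, $\vp_T\to0$ and
$|L_T|\le M$, the right side above is $\EE[H(z,L_T)]+o(1)$.

For the opposite bound, fix $\eps>0$. The claim $G_T=(L_T\vee I(z))+\eps$ is
a bounded function of $S_T$. It can be replicated at the cost
$\EE[Z_TG_T]=\EE[G_T]+o(1)$. Both $G_T$ and $G_T+\vp_T$ take values in a fixed
compact subset of $(0,\infty)$. Therefore
\[ v(T,z)\ge\EE[U(G_T+\vp_T)]-z\,\EE[Z_TG_T]\ge\EE[H(z,L_T)]-z\eps+o(1). \]
This proves the first assertion.

Since $-\vp_T\le L_T\le M$, every weak limit point $\nu$ of the laws of $L_T$
is carried by $[0,M]$. Along the corresponding sequence, $v(T,z)$ tends to
$\int_{[0,M]}H(z,a)\,\nu(da)$. The derivative of this function at $z=U'(w)$ is
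$-\int_{[0,M]}(a\vee w)\,\nu(da)$, and the right derivative of the last
integral in $w$ is $\nu([0,w])$. So the limit function determines $\nu$. It
follows that $v(T,\cdot)$ converges exactly when $\nu$ is unique, and that
\eqref{eq:classv} holds exactly when the only limit point is the point mass at
$-\Phi$. By part (4) of Theorem \ref{thm:main}, \eqref{eq:classv} implies
\eqref{eq:classu}.
\end{proof}

\end{document}
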